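# Escape without a robust policy: the optimal safety budget for convex uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent that must stay safe throughout its lifetime needs enough budget to return from unknown states. The $E^4$ algorithm of Bossens and Bishop assumes a single policy that returns quickly under every model in an uncertainty set. This paper determines how far that assumption can be weakened. Suppose the set is the convex hull of $n$ transition models, and each member has its own policy that returns within $D$ expected steps. For $n\ge D^2$, the worst-case optimal return time is $\Theta(D^2\ln n)$, and so is the smallest budget that always permits safe exploration over a long horizon. The lower bound holds for all history-dependent randomised strategies. The matching algorithm runs in polynomial time, and its budget does not depend on the numbers of states and actions. Stationary escape policies can need a budget exponential in $D$, even for $n=2$. For $n<D^2$, we determine the optimal budget within a factor $O(\ln D)$.

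## 1 Introduction

A reinforcement learning (RL) agent deployed without resets has to recover from its own exploration. In a constrained Markov decision process (CMDP; Altman, 1999), every step in an unknown state may consume part of a safety budget. The budget needed therefore depends on how fast the agent can return to known states, and so on its prior knowledge. Three forms of prior knowledge have received most attention.

Knowledge of the diameter tells the agent that some policy returns within $D$ expected steps, but not which one. The return time then grows with the size of the environment, even for deterministic dynamics (Koenig & Simmons, 1996). With $U$ unknown states and $A$ actions, the shortest path regret bound of Tarbouriech et al. (2021) gives $\tilde O(DU^2A)$ steps.

Knowledge of a rectangular uncertainty set lets each state-action pair vary independently. One stationary policy then does as well in the worst case as an agent that is told the model (Iyengar, 2005; Nilim & El Ghaoui, 2005; see Grand-Clément, 2026). Without rectangularity this duality can fail, and robust policy evaluation is NP-hard (Wiesemann et al., 2013).

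Knowledge of $n$ candidate models couples the states, so that experience in one state is informative about others. The true model may be one of the candidates (Raskin & Sankur, 2014; Chen et al., 2022) or a mixture of them (Modi et al., 2020; Ayoub et al., 2020). The general learning guarantees for mixtures are polynomial in $n$, including those for shortest paths (Min et al., 2022; Di et al., 2023).

Explicit Explore, Exploit, or Escape ($E^4$; Bossens & Bishop, 2022) turns return times into lifetime safety guarantees. Its budget must cover the *worst-transition diameter*, in which a stationary policy is fixed before the worst model is selected. Its authors suggest that other quantities could lower this requirement (their Section 4.3.1). They also discuss uncertainty sets built from an expert's action models, which need not be rectangular.

The weakest natural replacement reverses the quantifiers: each model in the set should allow a quick return by some policy. This paper finds the price of that reversal for convex sets.

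- We construct a convex hull of $n$ models, every member of which allows a return in $D$ steps, on which every strategy needs $\Omega(D^2\ln(1+n/D))$ steps.
- We give a strategy that returns in $O(D^2\ln n)$ steps on every such hull, and another that returns in $O(nD\ln(nD))$ steps.
- We show that the second bound is tight within $O(\ln\ln D)$ when $n\le D^{1/3}$.
- We convert these bounds into necessary and sufficient budgets for safe exploration.

Compared with the general guarantees for mixtures, the dependence on $n$ falls from polynomial to logarithmic. This uses the promise that *every* mixture allows a quick return. To my knowledge, the consequences of that promise have not been determined before. The standard tools in the proofs are credited where they are used.

## 2 Preliminaries and definitions

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. The states are divided into known states $\mathscr K$ and unknown states $\mathscr U$, with $U=|\mathscr U|$. Let $\tau$ be the first time the agent is in $\mathscr K$. For a transition model $P$ and a function $f$ on $\mathcal S$, write $P_{s,a}f=\sum_{s'}P_{s,a}(s')f(s')$.

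Let $h_P(s)$ be the least expected value of $\tau$ from $s$ under $P$. When it is finite everywhere, it is attained by a deterministic stationary policy $\pi_P$ (Bertsekas & Tsitsiklis, 1991). Then $h_P=0$ on $\mathscr K$ and
$$h_P(s)=1+P_{s,\pi_P(s)}h_P\qquad(s\in\mathscr U).\tag{1}$$

Given models $P^1,\dots,P^n$ and a probability vector $\theta$, put $P^\theta=\sum_i\theta_iP^i$. Their *hull* is the set $\mathcal P$ of all $P^\theta$. For $I\subseteq[n]=\{1,\dots,n\}$, write $\theta(I)=\sum_{i\in I}\theta_i$. The agent knows $P^1,\dots,P^n$, and the true model is a fixed, unknown member of $\mathcal P$. A *strategy* may use the whole history and may randomise.

**Definition 1.** The **informed escape time** of $\mathcal P$ is $\sup_{P\in\mathcal P}\max_s h_P(s)$. Its **uninformed escape time** is
$$E(\mathcal P)=\inf_{\text{strategies}}\ \sup_{P\in\mathcal P}\ \max_s\ \mathbb E_P[\tau\mid s_0=s].$$
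For integers $n,D$, let $E(n,D)$ be the supremum of $E(\mathcal P)$ over all finite state and action spaces and all hulls of $n$ models with informed escape time at most $D$.

A model has *diameter* at most $D$ if $h_P\le D$ for every single-state choice of $\mathscr K$ (Jaksch et al., 2010). Our CMDPs have discount factor $\gamma<1$ and constraint-costs $c_t\in[0,1]$. The agent starts in a *home* state, where it can stay at zero cost under every model. This plays the role of the safe return policy of $E^4$.

**Definition 2.** A strategy is **$(d,\delta)$-safe** under $P$ if, with probability at least $1-\delta$,
$$\mathbb E_P\Big[\sum_{j\ge0}\gamma^jc_{t+j}\ \Big|\ \text{history up to }s_t\Big]\le d\qquad\text{for all }t.$$

All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

## 3 Main theorem

**Theorem 1.** *Let $n\ge2$ and $D\ge105$ be integers, and put*
$$q=\lfloor D/35\rfloor,\qquad T^*=\frac{q^2}{8}\ln\Big(1+\frac nq\Big)=\Theta\Big(D^2\ln\Big(1+\frac nD\Big)\Big).$$

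**(a)** *$E(n,D)\ge\frac78T^*$. If $n\le D^{1/3}$, then also $E(n,D)=\Omega(nD\ln D/\ln\ln D)$.*

**(b)** *$E(n,D)\le B$, where $B=\lceil\min\{4D+64D^2\ln n,\ CnD\ln(nD)\}\rceil$ and $C$ is an absolute constant.*

**(c)** *If every member of a hull of $n$ models has diameter at most $D$, there is a strategy that is $(21B,0)$-safe under every member and supplies independent samples of any requested state-action pairs. Each sample takes at most $13B+\lceil1/(1-\gamma)\rceil$ expected steps.*

**(d)** *If $1/(1-\gamma)\ge T^*$, there is a hull as in (c), with known rewards and costs, such that any strategy that is $(T^*/4,\delta)$-safe under every member never receives a reward, with probability at least $1-4\delta/3$. An agent that is told the model can obtain value at least $1$ while being $(2D,0)$-safe.*

For $n\ge D^2$, both $T^*$ and $B$ are $\Theta(D^2\ln n)$. For all $n$, their ratio $B/T^*$ is $O(\ln D)$.

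The main lower bound needs a hull in which every mixture is easy for an informed agent, while the original models are hard to tell apart. The Informed Escape Lemma (Section 3.1) provides exits that exist under diffuse mixtures but under none of the original models. The Slow Elimination Lemma (Section 3.2) shows that looking for these exits reveals very little. The Repeated Refinement Lemma (Section 3.3) treats small $n$. Sections 3.4 and 3.5 prove the upper bounds, and Section 3.6 combines the results.

### 3.1 Informed Escape Lemma

The construction uses words $x_1,\dots,x_n\in[q]^L$, where $L=2\lceil8\ln n\rceil$. For $(l,b)\in[L]\times[q]$, put $I_{l,b}=\{i:x_i(l)=b\}$. Each $i$ belongs to exactly $L$ of these $qL$ sets. The following is a standard property of random samplers (cf. Zuckerman, 1997), proved in Appendix A.

**Lemma 1 (Sampler Lemma).** *The words can be chosen so that, whenever $\max_i\theta_i\le1/(32q)$, fewer than $qL/2$ pairs $(l,b)$ have $\theta(I_{l,b})<1/(4q)$.*

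**Definition 3.** The **lottery hull** has one known state, the *gate*. Its unknown states are a corridor $z_1,\dots,z_q$ and a collection of *rooms*. Each room carries a set $I\subseteq[n]$. There is a *lottery room* with set $I_{l,b}$ for each $(l,b)$, and a *guess room* with set $\{j\}$ for each $j\in[n]$. Model $P^i$ has the following transitions.

- For $j<q$, every action moves from $z_j$ to $z_{j+1}$.
- At $z_q$, action `guess` $j$ moves to guess room $j$. Action `draw` moves uniformly to one of the $L(q-1)$ lottery rooms whose set does **not** contain $i$.
- In a room with set $I$, action `wait` moves to the gate if $i\in I$ and stays in the room otherwise. Action `leave` moves to $z_1$.

Actions are duplicated as needed so that all states have the same number.

Under an original model, a drawn room never opens. Under a mixture, the index $i$ is in effect resampled at each step, so a room with set $I$ opens with probability $\theta(I)$ per step.

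**Lemma 2 (Informed Escape Lemma).** *The lottery hull has informed escape time at most $34q$.*

**Proof:** Fix $\theta$. From any unknown state, the agent can reach $z_q$ and act there within $q+1$ steps.

If some $\theta_i>1/(32q)$, the agent enters guess room $i$ and waits. This takes at most $q+1+32q$ expected steps.

Otherwise, call a lottery room *good* if its set has mass at least $1/(4q)$. Each room is drawn with probability at most $1/(L(q-1))$. By Lemma 1 and $q\ge3$, a draw fails to be good with probability at most $q/(2(q-1))\le3/4$. The agent draws until it finds a good room and then waits. This takes at most $4(q+1)+4q\le34q$ expected steps. ∎

### 3.2 Slow Elimination Lemma

Each draw costs about $q$ steps and excludes only about a $1/q$ fraction of the candidates. It resembles a complementary label in classification, which names a wrong class (Ishida et al., 2017).

**Lemma 3 (Slow Elimination Lemma).** *Every strategy started at $z_1$ satisfies*
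$$\frac1n\sum_{i=1}^n\mathbb P_{P^i}(\tau\le T^*)\le\frac18.$$

**Proof:** By conditioning on its private randomness, assume the strategy is deterministic. Put $y=\ln(1+n/q)$ and $m=\lfloor qy/8\rfloor$, so that $T^*<q(m+1)$. An escape that follows $j$ actions at $z_q$ takes more than $jq$ steps. Hence $\tau\le T^*$ requires an escape after at most $m$ such actions.

Generate in advance the outcomes $\rho=(\rho_1,\dots,\rho_m)$ of the first $m$ draws. There are $(qL)^m$ sequences, and each has probability at most $(L(q-1))^{-m}$ under any $P^i$.

Run the strategy on $\rho$ with every `wait` failing. Let $\Gamma(\rho)$ be the set of guesses among its first $m$ actions at $z_q$. This set does not depend on $i$, and $|\Gamma(\rho)|\le m$. Under $P^i$, the true run agrees with this run until the agent waits in guess room $i$, because no other room that it enters can open. So $\tau\le T^*$ implies $i\in\Gamma(\rho)$. The average probability is therefore at most
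$$\frac1n\sum_\rho\frac{|\Gamma(\rho)|}{(L(q-1))^m}\le\frac mn\Big(\frac q{q-1}\Big)^m\le\frac mn\,e^{3m/(2q)}\le\frac{y\,e^{3y/16}}{8(e^y-1)}\le\frac18 .$$
The last two steps use $n=q(e^y-1)$ and $e^y-1\ge ye^{y/2}$. ∎

### 3.3 Repeated Refinement Lemma

For $n\le D$, Lemma 3 gives a lower bound of order $nD$. A further factor appears when the true model lies inside the hull, since its weights may have to be learned again at each level of precision.

**Lemma 4 (Repeated Refinement Lemma).** *For sufficiently large $D$ and $2\le n\le D^{1/3}$, we have $E(n,D)=\Omega(nD\ln D/\ln\ln D)$.*

**Proof:** Put $k=n-1$, $r=\sqrt{\ln D}$ and $\beta=\lceil400(4r+3)^2\rceil$. Let $J$ be the largest integer with $16k^2\beta^J\le D$. Then $J=\Theta(\ln D/\ln\ln D)$.

**1) The hull.** The agent goes through tests $(j,l)\in[k]\times[J]$ in lexicographic order and then reaches $\mathscr K$. Test $(j,l)$ has size $N=k\beta^l$. The agent first announces an integer $y\in\{0,\dots,N\}$. The next $N$ steps are tosses, which under $P^i$ show heads exactly when $i=j$. Under $P^\theta$, the number $X$ of heads is thus binomial with parameters $N$ and $\theta_j$.

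The test *fails* if $|\sqrt X-y|>r+1$. In that case the agent walks a corridor of $\lfloor D/4\rfloor$ steps before continuing. The state records the current test, announcement and counters, so the state space is finite. Without corridors, all tests together take at most $4k^2\beta^J\le D/4$ steps.

**2) An informed agent.** The binomial inequalities of Okamoto (1958) give
$$\mathbb P\big(|\sqrt X-\sqrt{N\theta_j}|>r\big)\le2e^{-r^2}=2/D.\tag{2}$$
By announcing the integer nearest to $\sqrt{N\theta_j}$, the agent fails each test with probability at most $2/D$. There are at most $D/4$ tests. From any state, allowing for a failure of the current test, the expected escape time is at most $D/4+D/4+D/8\le D$.

**3) An uninformed agent.** Let $u_1,\dots,u_k$ be independent and uniform on $[0,a]$, where $a=(2k)^{-1/2}$. Set $\theta_j=u_j^2$ for $j\le k$, and give the remaining mass to $\theta_n$.

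Fix a test $(j,l)$. The only earlier tosses that depend on $u_j$ are those of earlier tests of coordinate $j$, of which there are $N'\le2N/\beta$. Let $p(u)$ be the probability that $|y-u\sqrt N|\le2r+1$, given $u_j=u$. Put $\Delta=(4r+3)/\sqrt N$, and note that $\Delta\le a/10$.

Let $u\in[0,a-\Delta]$. The laws of one toss under $u$ and $u+\Delta$ have squared Hellinger distance at most $2\Delta^2$, because $\sqrt{1-u^2}$ is 1-Lipschitz on $[0,a]$. Squared Hellinger distance is subadditive over independent tosses, and its square root bounds total variation. The two laws of $y$ are therefore within total variation $\sqrt{2N'\Delta^2}\le1/10$.

The ranges of $y$ that define $p(u)$ and $p(u+\Delta)$ are disjoint. As in Le Cam's two-point method, this gives $p(u)+p(u+\Delta)\le1.1$. Integrating,
$$\frac2a\int_0^ap(u)\,du\le1.1+\frac{2\Delta}a\le1.3 .$$
By (2), the test fails with probability at least $0.35-2/D\ge1/3$. The expected escape time, averaged over $\theta$, is at least $kJ\lfloor D/4\rfloor/3$. ∎

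### 3.4 Pessimistic Weights Lemma

The first upper bound plans for one mixture at a time. It then moves weight towards the models under which the actions just taken make the least progress.

The update is Hedge (Freund & Schapire, 1997) with a second-order analysis (Cesa-Bianchi et al., 2007). Relying on a separate response to each mixture is in the spirit of approachability (Blackwell, 1956; Bernstein & Shimkin, 2015). The added difficulty is that replanning can undo $D$ steps of progress. The weights are therefore held fixed for $4D$ steps, and a concave transform of the escape time pays for the resulting second-order term.

**Definition 4.** Let $\psi(x)=x-x^2/(4D)$ and $\eta=1/(16D^2)$. The **pessimistic weights strategy** starts with a positive probability vector $w=w^0$ and repeats the following *attempt* until it escapes.

1. Compute $h=h_{P^w}$ and $\pi=\pi_{P^w}$, and put $\phi=\psi\circ h$.
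2. Follow $\pi$ for $4D$ steps or until escape.
3. With $g_t(i)=P^i_{s_t,a_t}\phi-P^w_{s_t,a_t}\phi$, let $G(i)$ be the sum of $g_t(i)$ over this attempt. Replace $w$ by the probability vector $w'$ with $w'_i\propto w_ie^{\eta G(i)}$.

**Lemma 5 (Pessimistic Weights Lemma).** *If the hull has informed escape time at most $D$, then from every state and for every $\theta$,*
$$\mathbb E_{P^\theta}[\tau]\le4D+64D^2\,\mathrm{KL}(\theta\,\|\,w^0).$$

**Proof:**

**1) One step.** On $[0,D]$ we have $\frac12\le\psi'\le1$ and $0\le\psi\le D$. Hence $|g_t(i)|\le D$. Also $\sum_iw_ig_t(i)=0$. Put $v_t=\sum_iw_ig_t(i)^2$.

Draw $i\sim w$ and then $s'\sim P^i_{s_t,a_t}$, and let $X=h(s')$. By (1), $\mathbb EX=h(s_t)-1$. The law of total variance gives
$$v_t=\operatorname{Var}\big(\mathbb E[\psi(X)\mid i]\big)\le\operatorname{Var}\psi(X)\le\operatorname{Var}X.$$
Since $\psi$ is quadratic,
$$P^w_{s_t,a_t}\phi=\psi\big(h(s_t)-1\big)-\frac{\operatorname{Var}X}{4D}\le\phi(s_t)-\frac12-\frac{v_t}{4D}.$$
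The true model therefore satisfies
$$P^\theta_{s_t,a_t}\phi\le\phi(s_t)-\frac12-\frac{v_t}{4D}+\langle\theta,g_t\rangle.\tag{3}$$

**2) One attempt.** Condition on the history before the attempt. Let $N\le4D$ be its length, and put $V=\sum_tv_t$. Summing (3) up to the bounded stopping time $N$, and using $0\le\phi\le D$, gives
$$\mathbb E\Big[\langle\theta,G\rangle-\frac V{4D}\Big]\ge\frac{\mathbb EN}2-D.\tag{4}$$
We have $|\eta G(i)|\le1/4$ and $\sum_iw_iG(i)=0$. By Cauchy–Schwarz, $\sum_iw_iG(i)^2\le4DV$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then yields
$$\ln\sum_iw_ie^{\eta G(i)}\le4D\eta^2V=\frac{\eta V}{4D}.$$
Moreover,
$$\mathrm{KL}(\theta\|w)-\mathrm{KL}(\theta\|w')=\eta\langle\theta,G\rangle-\ln\sum_iw_ie^{\eta G(i)}.$$
Combining these with (4),
$$\mathrm{KL}(\theta\|w)-\mathbb E\,\mathrm{KL}(\theta\|w')\ge\eta\,\mathbb E[N/2-D].\tag{5}$$

**3) All attempts.** Stop after at most $M$ attempts, at time $\tau_M=\min(\tau,4DM)$. Every attempt except the last has length $4D$, so at most $1+\tau_M/(4D)$ attempts are made. The sum of $N/2-D$ over them is thus at least $\tau_M/4-D$. Summing (5) gives
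$$\mathrm{KL}(\theta\|w^0)\ge\eta\,(\mathbb E\tau_M/4-D).$$
Letting $M\to\infty$ completes the proof. ∎

### 3.5 Centroid Escape Lemma

The second upper bound applies to any compact convex set of models. It uses the following form of Grünbaum's inequality: *under a log-concave density, every closed half-space containing the mean has probability at least $1/e$* (Lovász & Vempala, 2007, Lemma 5.12). It also uses square-root likelihoods (Walker & Hjort, 2001) and the volume argument for universal portfolios (Blum & Kalai, 1999).

**Lemma 6 (Centroid Escape Lemma).** *If a compact convex set $\mathcal P$ has affine dimension $k\ge1$ and informed escape time at most $D$, then $E(\mathcal P)=O(kD\ln(2kD))$.*

**Proof:** Use attempts of length $\ell=14D$. Let $\mu_0$ be uniform on $\mathcal P$. Let $\Lambda_j(P)$ be the product of $P_{s_t,a_t}(s_{t+1})$ over the first $j$ attempts, and let $\mu_j$ have density proportional to $\sqrt{\Lambda_j}$ with respect to $\mu_0$. This density is log-concave, since $\Lambda_j$ is a product of non-negative affine functions. In attempt $j+1$, the agent follows $\pi_{\bar P}$, where $\bar P\in\mathcal P$ is the mean of $\mu_j$.

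For the true model $P^*$, define
$$Z_j=\int\sqrt{\Lambda_j(P)/\Lambda_j(P^*)}\;d\mu_0(P).$$

**1) A lower bound on $Z_j$.** Let $j\ge1$ and $t=j\ell$. The set $(1-1/t)P^*+\mathcal P/t$ lies in $\mathcal P$ and has $\mu_0$-measure $t^{-k}$. On it, the likelihood ratio is at least $(1-1/t)^t\ge1/4$. Hence $Z_j\ge(j\ell)^{-k}/2$ on $\{\tau>j\ell\}$. In particular, $\mu_j$ is well defined.

**2) Contraction.** Condition on the first $j$ attempts having failed. Let $\omega$ range over the $\ell$-step paths of $\pi_{\bar P}$ from the current state that stay in $\mathscr U$. Let $p_\omega(P)$ be the probability of $\omega$ under $P$. Markov's inequality, applied to seven blocks of $2D$ steps, gives $\sum_\omega p_\omega(\bar P)\le2^{-7}$.

The function $p_\omega$ is log-concave. So $\{P:p_\omega(P)>p_\omega(\bar P)\}$ is convex, and it excludes $\bar P$. It therefore lies on one side of a hyperplane through $\bar P$, and has $\mu_j$-measure at most $1-1/e$. By Cauchy–Schwarz on this set,
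$$\int\sqrt{p_\omega}\,d\mu_j\le\sqrt{p_\omega(\bar P)}+\sqrt{(1-1/e)\int p_\omega\,d\mu_j}.$$
Applying Cauchy–Schwarz again, now over $\omega$,
$$\mathbb E\Big[\frac{Z_{j+1}}{Z_j}\mathbf 1_{\tau>(j+1)\ell}\Big]=\sum_\omega\sqrt{p_\omega(P^*)}\int\sqrt{p_\omega}\,d\mu_j\le2^{-7/2}+\sqrt{1-1/e}<0.9 .$$

**3) The escape time.** Since $Z_0=1$, part 2 gives $\mathbb E[Z_j\mathbf 1_{\tau>j\ell}]\le0.9^j$. With part 1,
$$\mathbb P(\tau>j\ell)\le2(14Dj)^k\,0.9^j.$$
This is at most $0.95^j$ once $j$ exceeds a sufficiently large constant times $k\ln(2kD)$. The lemma follows from $\mathbb E\tau\le\ell\sum_{j\ge0}\mathbb P(\tau>j\ell)$. ∎

### 3.6 Proof of Theorem 1

**(a) Lower bounds.** By Lemma 2, the lottery hull has informed escape time at most $D$. By Lemma 3, every strategy has expected escape time at least $\frac78T^*$ under some $P^i$. The second bound is Lemma 4 for large $D$, and follows from the first for bounded $D$.

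**(b) Upper bounds.** Apply Lemma 5 with uniform $w^0$, for which $\mathrm{KL}(\theta\|w^0)\le\ln n$, and Lemma 6 with $k\le n-1$. If $k=0$, the model is known.

**(c) Safe exploration.** For any target state, the strategies in (b) reach it within $B$ expected steps from every start. Restart the strategy every $2B$ steps. Each block succeeds with probability at least $1/2$. After any history, the expected remaining time is therefore at most $2B+4B=6B$.

To sample $(s,a)$, travel to $s$, take action $a$, and travel home. Then stay at home for $\lceil1/(1-\gamma)\rceil$ steps. After any history, the current or next excursion has expected remaining length at most $13B$, and so does each later one. Each intervening stay multiplies the discount by at most $1/e$. The conditional expected discounted cost is thus always at most $13B\sum_{j\ge0}e^{-j}\le21B$.

**(d) Impossibility under a smaller budget.** Add a home state to the lottery hull. At home, the agent may stay, or move to $z_1$ and receive reward $1$. There are no other rewards. From the gate, the agent may move to any state it chooses. The cost is $0$ at home and $1$ elsewhere. By Lemma 2, every mixture has diameter at most $34q+2\le D$.

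An informed agent can leave home once, return by the fastest policy, and stay. It obtains value $1$ and is $(2D,0)$-safe.

For an uninformed agent, the history up to the first arrival at $z_1$ has the same law under every model. Let $p$ be the probability that this arrival occurs. Condition on such a history and apply Lemma 3 to the continuation. For at least three quarters of the indices $i$, reaching the gate takes more than $T^*$ steps with probability at least $1/2$.

Put $t=\lfloor T^*\rfloor+1$. Since $1-\gamma\le1/T^*$, the discounted cost on that event is at least
$$\sum_{j<t}\gamma^j\ge\sum_{j<t}(1-j/T^*)\ge t/2>T^*/2.$$
For those indices, the conditional expected cost exceeds $T^*/4$. Averaging over $i$ gives $\delta\ge3p/4$. An agent that never leaves home receives no reward. ∎

## 4 Adaptive escape as part of $E^4$

### 4.1 Stationary escape policies

The escape policy of $E^4$ is stationary. The following variant of the familiar combination lock shows that this restriction can be exponentially costly.

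**Example 1.** Let $m\ge2$. The unknown states are positions $0,\dots,m-1$ and a side state $z$. Position $m$ is known. There are two models and three actions.

- At a position, action $a\in\{1,2\}$ advances by one under $P^a$ and moves to $0$ under the other model. Action $3$ moves to $z$ under $P^1$ and to $0$ under $P^2$.
- At $z$, action $3$ stays under $P^1$ and moves to $m$ under $P^2$. The other actions move to $0$.

If both weights are at least $1/m$, repeating action $3$ escapes within $2m$ expected steps. Otherwise some $\theta_a\ge1-1/m$. Repeating action $a$ then escapes within $4m+1$ expected steps, since $(1-1/m)^m\ge1/4$. So we may take $D=4m+1$.

Under $P^a$, an escape from position $0$ requires $m$ consecutive uses of action $a$. For a stationary policy $\pi$, possibly randomised, a visit to $0$ starts such a run with probability $p_a=\prod_{j<m}\pi(a\mid j)$. As $p_1p_2\le4^{-m}$, one of the two models has expected escape time at least $2^m$.

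The worst-transition diameter is therefore at least $2^{(D-1)/4}$, whereas Lemma 6 escapes in $O(D\ln D)$ steps.

### 4.2 Uncertainty sets

**The promise on mixtures is needed.** Remove `draw` from the lottery hull. Each original model still allows an escape within $q+2$ steps. But $m$ guesses now succeed with average probability at most $m/n$, so every strategy needs $\Omega(nD)$ steps.

**The lower bound needs few states.** For $n\ge q^4$, the guess rooms can be merged so that $U=O(D\ln n)$, while the escape time remains $\Omega(D^2\ln n)=\Omega(DU)$ (Appendix B). Convexity alone therefore does not remove the dependence on the number of states.

**Expert action models.** Suppose the states are divided into $R$ known regions, each governed by its own mixture of $m$ action models. This uncertainty set is the hull of the $m^R$ assignments of action models to regions. If all its members have diameter at most $D$, a budget of $O(D^2R\ln m)$ suffices, however large the regions are.

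### 4.3 Practical considerations

Each attempt of the pessimistic weights strategy solves one ordinary shortest path problem and performs $O(nD|\mathcal S|)$ further arithmetic operations. No robust optimisation is needed. An accurate prior also helps: by Lemma 5, the escape time is $O(D)$ whenever $\mathrm{KL}(\theta\|w^0)=O(1/D)$. No computational claim is made for the centroid strategy.

Theorem 1(c) lets the agent collect any prescribed number of samples of every state-action pair. All states can thus be made known, in the sense of Bossens and Bishop, before the exploitation policy is optimised offline.

The guarantees assume that the true model is fixed and lies in the hull, and that a valid bound $D$ is supplied. They matter when the horizon $1/(1-\gamma)$ exceeds the budget, since otherwise the constraint is vacuous.

## 5 Conclusion

For a convex hull of $n$ models, the common escape policy assumed by $E^4$ can be replaced by the assumption that each member has diameter at most $D$. This can lower the required budget exponentially. For $n\ge D^2$, the resulting budget of order $D^2\ln n$ cannot be improved by any algorithm. For smaller $n$ the exact order remains open: the bounds differ by at most $O(\ln D)$, and by at most $O(\ln\ln D)$ when $n\le D^{1/3}$.

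## Appendix A: Sampler Lemma

Choose all letters $x_i(l)$ independently and uniformly. For $F\subseteq[L]\times[q]$ of size $qL/2$, let $N_i(F)$ count the $l$ with $(l,x_i(l))\in F$. This is a sum of $L$ independent indicators with total mean $L/2$. By Hoeffding's inequality, $\mathbb P(N_i(F)<L/4)\le e^{-L/8}$, and these events are independent over $i$.

Since $L\ge16\ln n$, the probability that some $F$ has at least $16q$ such indices is at most
$$2^{qL}\,n^{16q}\,e^{-2qL}\le(2/e)^{qL}<1.$$
Fix words for which no $F$ does.

If $\max_i\theta_i\le1/(32q)$, then for every $F$ the indices with $N_i(F)<L/4$ have total mass at most $1/2$. Hence
$$\sum_{(l,b)\in F}\theta(I_{l,b})=\sum_i\theta_iN_i(F)\ge\frac L8=\frac{|F|}{4q}.$$
Every set of $qL/2$ pairs therefore contains one with $\theta(I_{l,b})\ge1/(4q)$. ∎

## Appendix B: A lottery hull with few states

Let $n\ge q^4$, and take $m$ as in Lemma 3, so that $m\ge1$. For a map $f:[n]\to[16m]$, replace the guess rooms by $16m$ rooms with sets $f^{-1}(b)$. Lemma 2 still holds, using room $f(i)$ in place of room $i$. The number of unknown states is $U=q+qL+16m=O(q\ln n)$.

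For a sequence $\rho$ of $m$ lottery rooms, let $C_\rho$ be the set of indices that belong to none of their sets. For uniform $\rho$, the mean of $|C_\rho|$ is $\nu=n(1-1/q)^m$. Under $P^i$, the sequence $\rho$ has probability $(L(q-1))^{-m}$ if $i\in C_\rho$, and zero otherwise. The argument of Lemma 3 now gives, for every strategy,
$$\frac1n\sum_i\mathbb P_{P^i}(\tau\le T^*)\le\frac m\nu\ \mathbb E_{\rho\text{ uniform}}\max_b|C_\rho\cap f^{-1}(b)|.\tag{6}$$

Choose $f$ uniformly at random. For fixed $\rho$, each count in (6) has mean $|C_\rho|/(16m)$, and their variances sum to at most $|C_\rho|$. Their expected maximum is thus at most $|C_\rho|/(16m)+\sqrt{|C_\rho|}$. By Jensen's inequality, some $f$ makes the right side of (6) at most $1/16+m/\sqrt\nu$.

Finally, $m\le(q/8)\ln n$, $q\le n^{1/4}$ and $\nu\ge ne^{-3m/(2q)}\ge n^{13/16}$. Therefore
$$\frac m{\sqrt\nu}\le\frac{n^{-5/32}\ln n}8\le\frac4{5e}<0.3 .$$
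So the right side of (6) is below $1/2$. Every strategy has expected escape time at least $T^*/2=\Omega(D^2\ln n)$ under some $P^i$. ∎
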